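\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HPD}{\mathcal{H}^{++}_p}
\newcommand{\Req}{R_{\mathrm{eq}}}
\newcommand{\rhoeq}{\rho_{\mathrm{eq}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\Av}{Av}

\begin{document}
\begin{frontmatter}
\title{Sharp intrinsic bounds for Compound Gaussian distributions:
application to minimax estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimax error of Compound Gaussian parameter estimation in Fisher distance is determined.
For $T$ images of $n$ pixels in dimension $p$, it is obtained up to a factor that tends to one as $T(nT-p)\to\infty$, uniformly in $p$, $n$ and $T$.
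When $p$ is proportional to $nT$, it converges to a constant strictly above the intrinsic Cram\'er--Rao bound and strictly below the error of every affine equivariant estimator.
The Cram\'er--Rao bound itself is improved in closed form at finite sample size, both pointwise for unbiased estimators and in the worst case for all estimators.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The Compound Gaussian (CG) distribution describes a patch of radar pixels by a common covariance matrix and one positive texture per pixel.
Robust change detectors for image time series rely on estimates of these parameters~\cite{Mian19}.
Bouchard \emph{et al.}~\cite{B20} computed the Fisher distance $\delta$ of the model.
For unbiased estimators based on $T$ images of $n$ pixels in $\mathbb{C}^p$, they deduced the Intrinsic Cram\'er--Rao Bound (ICRB)
\begin{equation}\label{eq:icrb}
\E\,\delta^2(\theta,\hat\theta)\ \ge\ B_0=\frac{p^2-1+n}{Tpn}
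\end{equation}
(the inequality sign is misprinted there).
Their recursive estimator, built on~\cite{ZS19}, approaches $B_0$ in simulations when $T$ grows and $p,n$ are fixed.

This bound was later extended to Kronecker structures~\cite{Mian23}, and a Bayesian ICRB was obtained in~\cite{BRGB}.
These bounds leave out the curvature terms of the general theory~\cite{OC95,S05}.
Finite-sample guarantees of optimal order are known for Tyler's estimator~\cite{Tyler,FM20,LR25} and for matrix and tensor normal models~\cite{FORW,HC26}, but their constants are unspecified.
For Gaussian data, it is classical that minimax estimators can be built from the Cholesky factor~\cite{Kiefer,JS61}.
Tsai~\cite{Tsai} considered this construction under the geodesic loss.
His risk computation keeps only the diagonal of the factor, whereas the other entries carry most of the error studied here.

We determine the smallest achievable worst-case error, constant included, without any assumption on the relative growth of $p$, $n$ and $T$ beyond $T(nT-p)\to\infty$.
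We first raise~\eqref{eq:icrb} by explicit terms and extend it to biased estimators.
We then construct estimators that match a sharper, variational form of the bound.
They rest on an unbiased texture estimator, obtained from the minors of the data matrix, which exists as soon as $nT>p$.
Last, we identify the limit of the minimax error when $p/(nT)$ tends to a positive constant.
The ICRB cannot be reached in this regime, and we are not aware of an earlier determination of the limit, even for Gaussian data.

\section{Data Model}\label{sec:model}

We observe independent vectors $x_i^{(t)}\sim\mathcal{CN}(0,\tau_i\Sigma)$, for $i\le n$ and $t\le T$.
The parameter is $\theta=(\Sigma,\tau)$, where $\tau_i>0$ and $\Sigma$ has unit determinant and lies in the set $\HPD$ of Hermitian positive definite matrices.
We write $X_i=[x_i^{(1)}\cdots x_i^{(T)}]$ and
\[
N=nT\ge p,\qquad c=p/N,\qquad m=T(N-p),\qquad \kappa=(1-1/n)\,\psi'(Tp),
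\]
where $\psi$ is the digamma function.
Recall that the logarithm of a $\Gamma(k,1)$ variable has mean $\psi(k)$ and variance $\psi'(k)$, and that $k^{-1}+\frac12k^{-2}\le\psi'(k)\le k^{-1}+k^{-2}$.
The letter $K$ denotes absolute constants that may change from line to line.

Norms are normalized.
For a $p\times p$ matrix with singular values $\sigma_j$, we set $\|A\|_s^s=p^{-1}\sum_j\sigma_j^s$ and $\|A\|_\infty=\max_j\sigma_j$.
For Hermitian matrices, $\langle A,A'\rangle=p^{-1}\tr(AA')$.
Vectors of $\mathbb{R}^p$ are identified with diagonal matrices, and $\|u\|_2^2=n^{-1}\sum_iu_i^2$ on $\mathbb{R}^n$.
Let $d_s(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_s$ and $d=d_2$.
The Fisher distance of~\cite{B20} is given by
$\delta^2(\theta,\hat\theta)=d^2(\Sigma,\hat\Sigma)+\|\log\tau-\log\hat\tau\|_2^2$.

It is convenient to move the geometric mean $\bar\tau$ of the textures into the covariance.
With $C=\bar\tau\Sigma$ and $u_i=\log(\tau_i/\bar\tau)$, we have $\sum_iu_i=0$ and
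\begin{equation}\label{eq:split}
\delta^2(\theta,\hat\theta)=d^2(C,\hat C)+\|u-\hat u\|_2^2,
\qquad X_i=e^{u_i/2}GZ_i .
\end{equation}
Here $G$ is the lower Cholesky factor of $C$, and $Z=[Z_1\cdots Z_n]$ has independent $\mathcal{CN}(0,1)$ entries.

An estimator is \emph{unbiased} if $\E\log(C^{-1/2}\hat CC^{-1/2})=0$ and $\E\hat u=u$ for all $\theta$.
It is \emph{equivariant} if replacing each $X_i$ by $a_iAX_i$, with $a_i>0$ and $A$ invertible, replaces $\hat\tau_i\hat\Sigma$ by $a_i^2A\hat\tau_i\hat\Sigma A^H$.
Both terms of~\eqref{eq:split} then have laws that do not depend on $\theta$.
The maximum likelihood estimator (MLE) is equivariant.
So is the recursion of~\cite{B20} when it is started from an equivariant estimate.
The minimax risk is
\[
R=\inf_{\hat\theta}\ \sup_\theta\ \E_\theta\,\delta^2(\theta,\hat\theta),
\]
and $\Req$ denotes the same infimum over equivariant estimators.

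Let $W=ZZ^H/N=LL^H$ be the Cholesky decomposition, and let $V=L^HL$, which has the same spectrum as $W$.
By Bartlett's theorem, the entries of $L$ are independent, with $NL_{ii}^2\sim\Gamma(n_i,1)$, $n_i=N-i+1$, and $L_{ij}\sim\mathcal{CN}(0,1/N)$ for $i>j$.
Define
\begin{equation}\label{eq:F}
\begin{gathered}
F(h)=\E\,d^2(Le^hL^H,I)=\E\,d^2(V,e^{-h}),\\
r=\min_{h\in\mathbb{R}^p}F(h),\qquad v=\min_{a\in\mathbb{R}}F(aI).
\end{gathered}
\end{equation}
The function $F$ is convex and depends only on $p$ and $N$.
Our results are gathered in the next statement.

\begin{theorem}[Sharp intrinsic bounds]\label{thm:main}
Let
\[
B_1=\frac pN+\frac{p^2-1}{6N^2}+\kappa
=B_0+\frac{p^2-1}{6N^2}+\Big(1-\frac1n\Big)\Big(\psi'(Tp)-\frac1{Tp}\Big).
\]
\begin{enumerate}
\item[(i)] Every unbiased estimator has risk at least $B_1$ at every $\theta$.
Moreover, $R\ge r+\kappa\ge B_1$ and $\Req\ge v+\kappa$.
\item[(ii)] There are absolute constants $K,\alpha>0$ such that, whenever $N>p$,
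\[
R\le(1+Km^{-\alpha})(r+\kappa),\qquad \Req\le(1+Km^{-\alpha})(v+\kappa).
\]
In the Gaussian case $n=1$, we have exactly $R=r$ and $\Req=v$.
\item[(iii)] Let $p\to\infty$, $p/N\to\gamma\in(0,1]$ and $m\to\infty$ (this last condition is automatic if $\gamma<1$).
Then $R\to\rho(\gamma)$, defined in~\eqref{eq:rho}, and
\[
\Req\to\rhoeq(\gamma)=1+2\,\mathrm{Li}_2(\gamma)-(\gamma^{-2}-1)\log^2(1-\gamma),
\]
where $\mathrm{Li}_2$ is the dilogarithm and $\rhoeq(1)=1+\pi^2/3$.
We have $\gamma+\gamma^2/6\le\rho(\gamma)<\rhoeq(\gamma)$ and, as $\gamma\to0$,
\[
\rho(\gamma)=\gamma+\tfrac14\gamma^2+O(\gamma^{5/2}),\qquad
\rhoeq(\gamma)=\gamma+\tfrac7{12}\gamma^2+O(\gamma^3).
\]
\end{enumerate}
\end{theorem}

In the setting of (iii), $B_0\to\gamma$.
The three parts are proved in Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:limit}.
We use the following standard properties of $\HPD$.

\begin{enumerate}
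\item[(G1)] Each $d_s$, $1\le s\le\infty$, is a distance invariant under congruence and inversion, and $d(A,A')\ge\|\log A-\log A'\|_2$~\cite[Ch.~6]{Bhatia}.
In particular, $\sqrt F$ is $1$-Lipschitz for $\|\cdot\|_2$.
\item[(G2)] A symmetric convex function of the logarithms of the eigenvalues is geodesically convex, by log-majorization~\cite{AH94}.
\item[(G3)] Let $\Xi$ be Hermitian with eigenvalues $x_j$.
At $I$, the function $\frac12d^2(\cdot,e^\Xi)$ has gradient $-\Xi$.
In an eigenbasis of $\Xi$, its Hessian is
\[
\xi\mapsto p^{-1}\sum_{j,k}\phi(x_j-x_k)|\xi_{jk}|^2,\qquad\phi(x)=\tfrac x2\coth\tfrac x2 .
\]
This is the Jacobi field formula, the curvature operator having eigenvalues $-(x_j-x_k)^2/4$.
\item[(G4)] A square integrable random point $A$ has a unique Fr\'echet mean $A_*$, the minimizer of $\E\,d^2(A,\cdot)$.
It is fixed by every isometry preserving the law of $A$, and $f(A_*)\le\E f(A)$ for continuous geodesically convex $f\ge0$.
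Given independent copies $A_j$ of $A$, the inductive mean is defined by $\bar A_1=A_1$ and by taking for $\bar A_j$ the point at time $1/j$ on the geodesic from $\bar A_{j-1}$ to $A_j$.
It satisfies $\E\,d^2(\bar A_k,A_*)\le\E\,d^2(A,A_*)/k$~\cite{Sturm}.
\end{enumerate}

The law of $V$ is invariant under conjugation by diagonal unitary matrices, and that of $W$ under conjugation by all unitary matrices.
Their Fr\'echet means are therefore diagonal and scalar, respectively, and
\begin{equation}\label{eq:frechet}
r=\min_{A\in\HPD}\E\,d^2(V,A),\qquad v=\min_{A\in\HPD}\E\,d^2(W,A).
\end{equation}

We also use two known Wishart estimates.
For every $s\ge1$~\cite{Versh},
\begin{equation}\label{eq:op}
\E\|W-I\|_\infty^s\le K_s\,c^{s/2}.
\end{equation}
If $N=2p$, then $\Prob(\lambda_{\min}(W)\le t)\le(4e^2t)^{p+1}$, by the density bound of~\cite{CD05}.
Hence $\E\|\log W\|_\infty^4\le K$ in that case.
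The next lemma remains valid up to $N=p$.

\begin{lemma}[Small eigenvalues]\label{lem:W}
For $t\le1$, the expected fraction of eigenvalues of $W$ in $[0,t]$ is at most $4t^{1/4}$.
Consequently, $\E\,p^{-1}\tr(W^{1/8}+W^{-1/8})\le K$.
If $|f(x)|\le|x-1|^j(1+|\log x|)$, then $\E\|f(W)\|_s^s\le K_{j,s}\,c^{js/2}$ for $1\le s<\infty$.
\end{lemma}

\begin{proof}
If $N\ge2p$, the first claim follows from $\E W^{-1}=\frac N{N-p}I$.
Let $N<2p$.
For $t\ge p^{-2}$, delete $k=\lceil p\sqrt t\rceil$ rows of $W$ and the same columns.
The inverse of the remaining block has expected trace $N(p-k)/(N-p+k)\le2p^2/k$.
By interlacing, the expected fraction is at most $k/p+2tp/k\le4\sqrt t$.
For $t<p^{-2}$, it is thus at most $4/p$.
It is also at most $\Prob(\tr W^{-1}\ge1/t)\le2p^3t$, because $N/(W^{-1})_{ii}\sim\Gamma(N-p+1,1)$.
The first claim follows from $(4/p)^{3/4}(2p^3t)^{1/4}\le4t^{1/4}$.
Together with $\E W=I$, it gives the second, and it bounds $\E\|\log W\|_{2s}^{2s}$ uniformly.
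The third follows from~\eqref{eq:op} and the Cauchy--Schwarz inequality.
\end{proof}

Up to a constant factor, the last claim applies to $f=\log$ with $j=1$.
It also applies to the remainders of the Taylor expansions of $\log$ at $1$ of orders one and two, with $j=2$ and $j=3$.

\section{Lower bounds for the compound Gaussian distribution}\label{sec:lower}

We begin with unbiased estimators.
The starting point is the divergence identity behind intrinsic Cram\'er--Rao bounds~\cite{OC95,S05}, in which we keep the exact curvature term.

\begin{proposition}[Improved ICRB]\label{prop:unb}
If $\hat\theta$ is unbiased, then $\E_\theta\,\delta^2(\theta,\hat\theta)\ge B_1$ for every $\theta$.
\end{proposition}

\begin{proof}
By invariance, take $C=I$ and $u=0$, and assume that the risk there is finite.
In the submodel $\Sigma=I$, the statistic $(\tr X_iX_i^H)_i$ is complete and sufficient for $\tau$.
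Its logarithm, centered over $i$, is unbiased for $u$ and has risk $\kappa$.
The Lehmann--Scheff\'e theorem gives $\E\|\hat u-u\|_2^2\ge\kappa$.

Now keep $u=0$ and let $C$ vary.
Put $\Xi=\log\hat C$ and $Y=W-I$, with ordered eigenvalues $x_j$ and $y_j$.
Write $x_{jk}=x_j-x_k$, $y_{jk}=y_j-y_k$ and $g=\phi-1$.
The score at $I$ is $\xi\mapsto Np\langle Y,\xi\rangle$.
Unbiasedness means that the vector field $C\mapsto\E_C\,\mathrm{grad}_C\frac12d^2(C,\hat C)$ vanishes.
By (G3), its divergence at $I$ yields
\[
Np\,\E\langle\Xi,Y\rangle=p^2+\E\sum_{j,k}g(x_{jk}).
\]
Differentiation under the expectation is allowed.
Indeed, near $I$ the likelihood ratio and its derivative have a square integrable envelope, while the gradient and Hessian are $O(1+\|\Xi\|_2)$.
Since $\E\|Y\|_2^2=c$, we get
\[
\E\|\Xi\|_2^2=c+\E\|\Xi-Y\|_2^2+\frac2{Np}\,\E\sum_{j,k}g(x_{jk}).
\]
The Hoffman--Wielandt inequality gives $\|\Xi-Y\|_2^2\ge\frac1{2p^2}\sum_{j,k}(x_{jk}-y_{jk})^2$.

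From $g(y)=\sum_{l\ge1}2y^2/(y^2+4\pi^2l^2)$, we have $g\ge0$ and $y^2/12-y^4/720\le g(y)\le y^2/12$.
Also $g''(y)=g(y)/(2\sinh^2(y/2))$ lies in $[0,1/6]$, so $g$ is convex and $g'^2\le g/3$.
Thus
\[
\frac{(x-y)^2}{4c}+g(x)\ge g(y)-c\,g'(y)^2\ge\tfrac23g(y),
\]
and therefore
\begin{equation}\label{eq:excess}
\E\|\Xi\|_2^2\ge c+\frac4{3Np}\,\E\sum_{j,k}g(y_{jk}).
\end{equation}
This settles $p=1$, so let $p\ge2$.

We have $\E\sum y_{jk}^2=2p(p^2-1)/N$.
Wick's formula, summed over the permutations of four elements without fixed points~\cite{GLM}, gives
\begin{align*}
\E\tr Y^4&=(2p^3+p)N^{-2}+(p^4+5p^2)N^{-3},\\
\E[\tr Y^3\tr Y]&=3p^2N^{-2}+(3p^3+3p)N^{-3},\\
\E(\tr Y^2)^2&=(p^4+2p^2)N^{-2}+(4p^3+2p)N^{-3}.
\end{align*}
Since $\sum y_{jk}^4=2p\tr Y^4-8\tr Y^3\tr Y+6(\tr Y^2)^2$, it follows that
\[
\E\sum y_{jk}^4=\Big(\frac{5p}N+\frac{p^2+6}{N^2}\Big)\E\sum y_{jk}^2\le\frac{15}2\,\E\sum y_{jk}^2 .
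\]
Hence $\E\sum g(y_{jk})\ge\frac7{48}p(p^2-1)/N$, and~\eqref{eq:excess} gives $\E\|\Xi\|_2^2\ge c+\frac7{36}(p^2-1)/N^2$.
As $7/36>1/6$, the claim follows from~\eqref{eq:split}.
\end{proof}

Biased estimators are handled by the Hunt--Stein argument~\cite{Kiefer,JS61}.
We apply it to both terms of~\eqref{eq:split} under one sequence of priors.

\begin{proposition}[Minimax lower bound]\label{prop:minimax}
We have $R\ge r+\kappa$ and $\Req\ge v+\kappa$.
\end{proposition}

\begin{proof}
A connected solvable Lie group is amenable.
It therefore carries probability measures $\pi_k$ whose total variation distance to any fixed right translate tends to zero~\cite{Paterson}.
Let $g\sim\pi_k$ be independent of $(\zeta,\omega)$, where $\zeta$ is group valued and its law does not depend on $k$.
By conditioning on $(\zeta,\omega)$ and dominated convergence,
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\big((g\zeta,\zeta,\omega),(g,\zeta,\omega)\big)\to0 .
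\end{equation}
Draw $G$ and $u$ independently from such sequences.
The groups are the lower triangular matrices with positive diagonal and the hyperplane $\sum u_i=0$.

The matrix $Q=L^{-1}Z$ is independent of $L$, and the data are a function of $(GL,Q,u)$.
So is $A=(GL)^H\hat C^{-1}(GL)$, and $d(C,\hat C)=d(V,A)$.
By~\eqref{eq:tv}, inside a bounded loss we may replace the argument $GL$ of $A$ by $G$, at a cost $o(1)$.
This makes $A$ independent of $V$.
Hence, for every $M>0$,
\[
\liminf_k\E\,d^2(C,\hat C)\ge\inf_{A\in\HPD}\E\min\{M,d^2(V,A)\}.
\]
These functions of $A$ increase with $M$ and are continuous on the one-point compactification of $\HPD$.
Their minima thus converge to the minimum of their limit, which is $r$ by~\eqref{eq:frechet}.

Next let $\xi_i=\log\tr Z_iZ_i^H$, let $\bar\xi$ be their average, and let $\zeta_i=\xi_i-\bar\xi$.
Let $\omega$ consist of $G$, $\bar\xi$ and the matrices $e^{-\xi_i/2}Z_i$.
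The data are a function of $(u+\zeta,\omega)$, so $\hat u-u=\zeta+a(u+\zeta,\omega)$ for some function $a$.
By exchangeability, $\E[\zeta\mid\omega]=0$.
The same truncation argument, conditionally on $\omega$, gives $\liminf_k\E\|\hat u-u\|_2^2\ge\E\|\zeta\|_2^2=\kappa$.
Adding the two bounds proves $R\ge r+\kappa$.

For an equivariant estimator, $\E\|\hat u-u\|_2^2$ is constant, hence at least $\kappa$.
At $C=I$ and $u=0$, write $Z=W^{1/2}Q'$, where $Q'$ is independent of $W$.
Equivariance gives $d(\hat C(Z),I)=d(W,\hat C(Q')^{-1})$, whose mean square is at least $v$ by~\eqref{eq:frechet}.
\end{proof}

To bound $r$ in closed form, we use Shannon's maximum entropy argument.
On $\HPD$, the extremal laws are the Riemannian Gaussian distributions of~\cite{SBBM}.

\begin{proposition}[Entropy bound]\label{prop:entropy}
We have $r\ge c+(p^2-1)/(6N^2)$.
\end{proposition}

\begin{proof}
Let $\mathrm{vol}$ be the volume of the metric $\tr(A^{-1}\xi A^{-1}\xi)$, whose squared distance is $pd^2$.
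Its Lebesgue density is $2^{p(p-1)/2}(\det A)^{-p}$.
Put $\Lambda=\sqrt NL$ and $s_i=\log\Lambda_{ii}^2$.
The map $\Lambda\mapsto\Lambda^H\Lambda=NV$ has Jacobian $2^p\prod_i\Lambda_{ii}^{2i-1}$.
In the coordinates $(s_i)$ and $(\Lambda_{ij})_{i>j}$, the volume therefore has density $2^{p(p-1)/2}\prod_ie^{-(p-i)s_i}$.
These coordinates are independent, so the entropy of $V$ relative to $\mathrm{vol}$ is
\[
\mathcal{S}=\sum_{i=1}^p\big[\log\Gamma(n_i)-n_i\psi(n_i)+n_i\big]
+\sum_{i=1}^p(p-i)\big[\log(2\pi e)-\psi(n_i)\big].
\]

For every $A$, it is known~\cite{ST21}, \cite[Prop.~3.8]{Said} that
\[
\mathcal{Z}(\sigma)=\int e^{-pd^2(\cdot,A)/(2\sigma^2)}\,d\mathrm{vol}
=(2\pi\sigma^2)^{p^2/2}\prod_{i=1}^{p}\Big(\frac{e^{i\sigma^2}-1}{i\sigma^2}\Big)^{p-i}.
\]
(In polar coordinates this is Andr\'eief's identity for $\det[e^{((p+1)/2-j)x_k}]^2$. The constant is fixed by letting $\sigma\to0$.)
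Take $\sigma^2=1/N$.
Gibbs' inequality gives $Npr/2\ge\mathcal{S}-\log\mathcal{Z}(\sigma)$, that is,
\[
\frac{Npr}2\ge\frac{p^2}2+\sum_ia_i+\sum_i(p-i)a_i',
\]
where
\begin{align*}
a_i&=\log\Gamma(n_i)-n_i\psi(n_i)+n_i-\tfrac12\log(2\pi e/N),\\
a_i'&=\log N-\psi(n_i)-\log\frac{e^{i/N}-1}{i/N}.
\end{align*}

For $k\ge1$, Stirling's series gives
\[
\log\Gamma(k)\ge(k-\tfrac12)\log k-k+\tfrac12\log2\pi,\qquad
\psi(k)\le\log k-\frac1{2k}-\frac1{24k^2}.
\]
Hence $a_i\ge\frac12\log(N/n_i)\ge\frac{i-1}{2N}$.
Using also $\log\frac{e^x-1}x\le\frac x2+\frac{x^2}{24}$, we get
\[
a_i'\ge\frac{i-1}N+\frac{(i-1)^2}{2N^2}+\frac1{2N}+\frac1{24N^2}-\frac i{2N}-\frac{i^2}{24N^2}\ge\frac{i-1}{2N}.
\]
The claim follows from $\sum_i(p-i+1)(i-1)=p(p^2-1)/6$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(i).

\section{Application to minimax estimation}\label{sec:upper}

For $h\in\mathbb{R}^p$, let $\Phi_h$ send a matrix with Cholesky factor $\Lambda$ to $\Lambda e^h\Lambda^H$.
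When $n=1$, applying $\Phi_h$ to the sample covariance matrix gives the constant risk $F(h)$.
Thus $R=r$ and $\Req=v$ in that case.
From now on, $n\ge2$ and $N>p$.

The textures have to be estimated without knowing $C$.
Consider $\ell>p$ vectors $y_a=e^{w_a/2}Gz_a$, with independent $z_a\sim\mathcal{CN}(0,I)$.
For a set $S$ of $p$ indices, let $f(S)=\log|\det(y_a)_{a\in S}|^2$.
Then
\begin{equation}\label{eq:lin}
f(S)=\log|\det G|^2+\sum_{a\in S}w_a+f_0(S),\qquad f_0(S)=\log|\det(z_a)_{a\in S}|^2 .
\end{equation}
This is a linear model in which the covariance only affects the intercept.
With $\Av$ denoting the uniform average over $S$, its least squares estimator is
\begin{equation}\label{eq:minor}
\hat w_a=\frac1\beta\Av_S\Big[f(S)\Big(1_{a\in S}-\frac p\ell\Big)\Big],
\qquad\beta=\frac{p(\ell-p)}{\ell(\ell-1)}.
\end{equation}

\begin{proposition}[Textures from minors]\label{prop:minor}
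We have $\hat w_a=w_a-\bar w+\varepsilon_a$, where $\bar w$ is the average of $w$.
The vector $\varepsilon$ depends only on the $z_a$, and is unchanged when they are all multiplied by the same invertible matrix.
It has mean zero and covariance $\sigma^2(I-\mathbf{1}\mathbf{1}^{\top}/\ell)$, with
\[
\sigma^2\le\frac{2\ell}{p(\ell-p)}.
\]
If $\ell=2p$, then $\E\max_a\varepsilon_a^2\le8$ and $\E\max_a\varepsilon_a^4\le Kp^4$.
\end{proposition}

\begin{proof}
The indicator vector of a uniform $S$ has covariance $\beta(I-\mathbf{1}\mathbf{1}^{\top}/\ell)$.
With~\eqref{eq:lin}, this gives the decomposition and the invariance.
The vector $\varepsilon$ is exchangeable and sums to zero, which gives its mean and the form of its covariance.

Take two sets with $|S\cap S'|=p-J$, and apply Gram--Schmidt to each, starting with the common vectors.
Each squared determinant is a product of independent Gamma variables of shapes $p,\dots,1$.
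The factors of shapes $p,\dots,J+1$ are shared.
Given the common vectors, the remaining factors for $S$ and for $S'$ are independent, with fixed laws.
Hence $\Cov(f_0(S),f_0(S'))=\sum_{j=J+1}^p\psi'(j)$.

For independent uniform $S$ and $S'$, the law of $J$ is $\pi_j=\binom pj\binom{\ell-p}j/\binom\ell p$, with mean $\bar J=p(\ell-p)/\ell$.
Moreover, $\sum_a(1_{a\in S}-p/\ell)(1_{a\in S'}-p/\ell)=\bar J-J$.
The relation $(j+1)^2\pi_{j+1}-j^2\pi_j=\ell(\bar J-j)\pi_j$ telescopes, and we obtain
\[
(\ell-1)\beta^2\sigma^2=\sum_{j=1}^p\psi'(j)\sum_{i<j}(\bar J-i)\pi_i
=\frac1\ell\sum_{j=1}^pj^2\psi'(j)\pi_j\le\frac{2\bar J}\ell .
\]
This is the bound on $\sigma^2$.

For $\ell=2p$, it gives $\E\sum_a\varepsilon_a^2\le8$.
Also $\max_a|\varepsilon_a|\le4\Av_S|f_0(S)-\E f_0(S)|$.
Each $f_0(S)-\E f_0(S)$ is a sum of $p$ variables with uniformly bounded fourth moments, which gives the last claim.
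\end{proof}

Put $\lambda=N/p$, and let $\lambda_0$ be a large absolute constant.
We use one of two estimators, according to the size of $\lambda$.

For the first one, apply~\eqref{eq:minor} to all $N$ data vectors, and let $\hat u_i$ be the average of $\hat w$ over the columns of $X_i$.
Then set
\begin{equation}\label{eq:estA}
\hat C=\Phi_h\Big(\frac1N\sum_ie^{-\hat u_i}X_iX_i^H\Big).
\end{equation}

\begin{proposition}[Few samples per dimension]\label{prop:A}
Assume $\lambda\le\max\{\lambda_0,(Tp)^{1/3}\}$.
Let $h$ be the minimizer $h^*$ of $F$, with its entries clipped at $\pm\frac1{16}\log m$.
Then $(\hat C,\hat u)$ has risk at most $(1+Km^{-1/512})\,r$.
If $h$ is the best scalar instead, the estimator is equivariant and has risk at most $(1+Km^{-1/8})\,v$.
\end{proposition}

\begin{proof}
The estimator commutes with scalings of the $X_i$ and with lower triangular matrices with positive diagonal.
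For scalar $h$, it commutes with all invertible matrices.
So take $C=I$ and $u=0$.
By Proposition~\ref{prop:minor}, $\E\|\hat u\|_2^2\le\sigma^2/T\le2\lambda/m$.

Let $D$ be the $N\times N$ diagonal matrix in which each $\hat u_i$ is repeated $T$ times, and let $W_s=Ze^{-sD}Z^H/N$.
Then $W_s^{-1/2}\dot W_sW_s^{-1/2}=-Q_sDQ_s^H$, with $Q_sQ_s^H=I$.
Integrating over $s\in[0,1]$ gives $d^2(W,W_1)\le p^{-1}\tr D^2=\lambda\|\hat u\|_2^2$.

The map $\Phi_h$ commutes with triangular congruences, so its Lipschitz constant is the norm of its differential at $I$.
After whitening by $e^{-h/2}$, this differential multiplies the entry $(i,j)$, $i\ge j$, by $e^{(h_j-h_i)/2}$.
The constant is thus at most $e^{\|h\|_\infty}$.
By Minkowski's inequality,
\begin{equation}\label{eq:riskA}
(\E\,\delta^2)^{1/2}\le F(h)^{1/2}+2e^{\|h\|_\infty}\sqrt c\,(2\lambda^3/m)^{1/2}.
\end{equation}
Either $\lambda\le\lambda_0$, or $m=Tp(\lambda-1)\ge\lambda^4/2$.
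In both cases, $\lambda^3/m\le Km^{-1/4}$.

The best scalar is $-\E\langle\log W,I\rangle$, which is bounded by Lemma~\ref{lem:W}.
Since $v\ge r\ge c$, the second claim follows from~\eqref{eq:riskA}.

For the first claim, recall that $e^{-h^*}$ is the Fr\'echet mean of $V$.
By (G2), (G4) and Lemma~\ref{lem:W}, we have $\|h^*\|_4\le K\sqrt c$ and $p^{-1}\sum_ie^{|h_i^*|/8}\le K$.
The fraction of clipped entries is thus at most $Km^{-1/128}$.
By the Cauchy--Schwarz inequality, $\|h-h^*\|_2^2\le Kc\,m^{-1/256}$, so $F(h)^{1/2}\le\sqrt r+K\sqrt c\,m^{-1/512}$.
Insert this and $e^{\|h\|_\infty}\le m^{1/16}$ into~\eqref{eq:riskA}.
\end{proof}

For larger $\lambda$, the texture error must be brought down to $\kappa$.
We perform one fixed point iteration of the likelihood equations, starting from an independent pilot.
Let $k=\lfloor\lambda^{3/4}\rfloor$ and $k'=\lfloor\lambda^{1/4}/6\rfloor$.
Split the pixels into two parts of size at least $n/3$, so that each part holds at least $2pkk'$ data vectors.
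In each part, build a pilot as follows.
\begin{enumerate}
\item Form $kk'$ disjoint groups of $2p$ vectors.
In each group, compute $\sum_ae^{-\hat w_a}y_ay_a^H$ from~\eqref{eq:minor} and scale it to unit determinant.
\item Form $k'$ inductive means, each using its own $k$ matrices.
\item For the distance $\Delta=d_\infty+\sqrt k\,d$, select the inductive mean that is the center of the smallest closed ball containing more than half of them.
Break ties by index.
\end{enumerate}
Step~3 is the median device of Nemirovski and Yudin, in the form of~\cite{HS16}.
Let $\Pi_i$ be the pilot of the part that does not contain pixel $i$, and set
\begin{equation}\label{eq:estB}
\hat\tau_i=e^{-\psi(Tp)}\tr(\Pi_i^{-1}X_iX_i^H),\qquad
\hat\Sigma\propto\sum_i\frac{X_iX_i^H}{\hat\tau_i},\qquad\det\hat\Sigma=1 .
\end{equation}

\begin{proposition}[Many samples per dimension]\label{prop:B}
If $\lambda>\max\{\lambda_0,(Tp)^{1/3}\}$, the estimator~\eqref{eq:estB} is equivariant and has risk at most $(1+Km^{-1/16})(c+\kappa)$.
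\end{proposition}

\begin{proof}
Every step is equivariant, so take $\Sigma=I$ and $\tau=\mathbf{1}$.
The assumption gives $N\le\lambda^4$ and $m\le\lambda^4$.

\emph{The pilots.}
A matrix $A$ from Step~1 has unit determinant and a unitarily invariant law, so its Fr\'echet mean is $I$.
It satisfies $d_\infty(A,I)\le2\max_a|\varepsilon_a|+2\|\log W'\|_\infty$, where $W'$ is the sample covariance matrix of its group.
Hence $\E\,d_\infty^2(A,I)\le K$ and $\E\,d_\infty^4(A,I)\le Kp^4$.
By (G2), the same bounds hold for an inductive mean $\bar A$.
With (G4), this gives $\E\Delta(\bar A,I)\le K_1$ for an absolute constant $K_1$.

By the Markov and Hoeffding inequalities, with probability at least $1-e^{-k'/8}$, more than half of the inductive means lie within $4K_1$ of $I$.
The selected ball then has radius at most $8K_1$ and contains one of them.
So $\Delta(\Pi_i,I)\le12K_1$.
We call a pilot \emph{good} when this last inequality holds.

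\emph{The weights.}
Write $Z_iZ_i^H=\chi_iU_i/p$, where $\tr U_i=p$ and $\chi_i\sim\Gamma(Tp,1)$ is independent of $U_i$.
The moments of the uniform law on the unit sphere of $\mathbb{C}^{Tp}$ give, for Hermitian $A$,
\begin{equation}\label{eq:sphere}
\E U_i=I,\qquad\Var\langle A,U_i\rangle=\frac{\|A-\langle A,I\rangle I\|_2^2}{Tp+1}.
\end{equation}
Let $a_i=\langle\Pi_i^{-1},U_i\rangle$, so that $\hat\tau_i=e^{-\psi(Tp)}\chi_ia_i$.
If $\Pi_i$ is good, then $\|\log\Pi_i\|_\infty\le K$ and $\|\log\Pi_i\|_2^2\le K/k$.
Since $\tr\log\Pi_i=0$, it follows that
\[
K^{-1}\le a_i\le K,\qquad|\langle\Pi_i^{-1},I\rangle-1|\le K/k,\qquad\|\Pi_i^{-1}-I\|_2^2\le K/k .
\]
As $\Pi_i$ is independent of $U_i$ and $\kappa\ge1/(2Tp)$, \eqref{eq:sphere} yields
\begin{equation}\label{eq:weights}
\E\big[(a_i-1)^2;\ \Pi_i\text{ good}\big]\le\frac K{k^2}+\frac K{kTp}\le K\lambda^{-1/2}(c+\kappa).
\end{equation}

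\emph{The exceptional event.}
Let $M=n^{-1}\sum_iU_i/a_i$ and $M_0=n^{-1}\sum_iU_i$.
Since $M_0=\E[W\mid U_1,\dots,U_n]$, inequality~\eqref{eq:op} also holds for $M_0$.
Let $\Omega$ be the event that both pilots are good and $\|M_0-I\|_\infty\le\lambda^{-1/4}$.
Taking $s=80$ in~\eqref{eq:op} gives $\Prob(\Omega^c)\le K\lambda^{-20}$.
Both $|\log a_i|$ and $d(M,I)$ are bounded by
\[
\max_j\|\log\Pi_j\|_\infty+\max_j\Big|\log\frac{\chi_j}{Tp}\Big|+\|\log W\|_2 .
\]
The fourth moment of this variable is at most $K(k'p^4+n)\le K\lambda^{16}$.
By the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $K\lambda^{-2}$ to $\E\log^2a_i$ and to $\E\,d^2(M,I)$.

\emph{The risk.}
The variable $\chi_i$ is independent of $a_i$.
With~\eqref{eq:weights}, this gives
\[
\E\log^2\hat\tau_i=\psi'(Tp)+\E\log^2a_i\le\psi'(Tp)+K\lambda^{-1/2}(c+\kappa).
\]
Let $Y=n^{-1/2}[U_1^{1/2}\cdots U_n^{1/2}]$, and let $D$ be block diagonal with blocks $(a_i^{-1}-1)I$.
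Then $YY^H=M_0$ and $M-M_0=YDY^H$, so
\[
\|M-M_0\|_2^2\le\|M_0\|_\infty\,p^{-1}\tr(YD^2Y^H)=\|M_0\|_\infty\,\frac1n\sum_i(a_i^{-1}-1)^2 .
\]
On $\Omega$, both $M$ and $M_0$ are at least $I/K$.
Following the straight segment between them gives $d(M,M_0)\le K\|M-M_0\|_2$.
On $\Omega$ we also have $d(M_0,I)\le(1+2\lambda^{-1/4})\|M_0-I\|_2$.
Summing~\eqref{eq:sphere} over an orthonormal basis gives $\E\|M_0-I\|_2^2=\frac{p^2-1}{n(Tp+1)}$.
Finally, $d(\hat\Sigma,I)\le d(M,I)$.
Combining these bounds with~\eqref{eq:weights}, we get
\[
\E\,\delta^2\le\frac{p^2-1}{pN}+\psi'(Tp)+K\lambda^{-1/4}(c+\kappa).
\]
The first two terms add up to $c+\kappa+\frac1n\big(\psi'(Tp)-\frac1{Tp}\big)\le c+\kappa+2\kappa/(Np)$.
We conclude with $\lambda\ge m^{1/4}$.
\end{proof}

Since $c\le r\le v$, Propositions~\ref{prop:A} and~\ref{prop:B} prove Theorem~\ref{thm:main}(ii) with $\alpha=1/512$.
We have not tried to optimize this exponent.
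The theorem also tells exactly when the bound of~\cite{B20} is reached.

\begin{corollary}[Attainability of the ICRB]
Along any sequence of triples $(p,n,T)$ with $nT>p\ge2$, we have $R/B_0\to1$ if and only if $B_0\to0$.
\end{corollary}

\begin{proof}
Write $B_0=c+\kappa_0$, with $\kappa_0=(1-1/n)/(Tp)$.
Then $B_1-B_0\ge c^2/8+\kappa_0^2/2\ge B_0^2/10$, which proves necessity.
If $B_0\to0$, then $m\to\infty$ and $\kappa=(1+o(1))\kappa_0$.
Moreover, $r\le\E\|\log W\|_2^2\le(\sqrt c+Kc)^2$ by Lemma~\ref{lem:W}.
Theorem~\ref{thm:main}(ii) then gives sufficiency.
\end{proof}

\section{Large-dimensional limit}\label{sec:limit}

In this section, $p\to\infty$ and $c\to\gamma\in(0,1]$.
Then $\kappa\to0$, so it remains to find the limits of $r$ and $v$.

For a step function $h$ on $[0,1]$, define continuous functions $\mu_j$, $j\ge1$, by $\mu_j(1)=0$ and the identity of formal power series
\begin{equation}\label{eq:ode}
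\sum_{j\ge1}\mu_j'(y)\frac{z^j}j
=\log\Big(1-ze^{h(y)}\Big[1+\gamma-2\gamma y+\gamma\sum_{l\ge1}\mu_l(y)z^l\Big]\Big).
\end{equation}
The system is triangular: $\mu_j$ is obtained from $\mu_1,\dots,\mu_{j-1}$ by one integration.

\begin{proposition}[Limiting minimax risk]\label{prop:limit}
The numbers $\mu_j(0)$ are the moments of a compactly supported probability law $P_{\gamma,h}$, and
\begin{equation}\label{eq:rho}
r\to\rho(\gamma)=\inf_h\int\log^2x\,dP_{\gamma,h}(x),
\end{equation}
where the infimum is over step functions.
\end{proposition}

\begin{proof}
\emph{A fixed step function.}
Let $h_i=h(i/p)$.
Let $A_k$ be the matrix formed like $Le^hL^H$ from the trailing $k\times k$ blocks of $L$ and $h$.
With $i=p-k$, let $g$ be the part of column $i$ of $L$ below the diagonal.
Then $A_{k+1}$ is $0\oplus A_k$ plus the rank one matrix $e^{h_i}\binom{L_{ii}}g\binom{L_{ii}}g^H$.
The determinant lemma, applied to $I-zA_{k+1}$, gives
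\[
\sum_{j\ge1}\big(\tr A_{k+1}^j-\tr A_k^j\big)\frac{z^j}j
=-\log\Big(1-ze^{h_i}\Big[L_{ii}^2+\sum_{l\ge0}z^l\,g^HA_k^lg\Big]\Big).
\]
The vector $g$ is independent of $A_k$.
Given $A_k$, the variable $g^HA_k^lg$ has mean $N^{-1}\tr A_k^l$ and variance $N^{-2}\tr A_k^{2l}$.
Also $L_{ii}^2+g^Hg=1+c-2ci/p+O(N^{-1/2})$ in mean square.
Since $\|A_k\|_\infty\le e^{\|h\|_\infty}\|W\|_\infty$, all these variables have bounded moments of every order.

Summing over $k$, an induction on $j$ shows that
\[
\max_k\E\big|p^{-1}\tr A_k^j-\mu_j(1-k/p)\big|\to0 .
\]
The ordered eigenvalues of $A_p=Le^hL^H$ are within a factor $e^{\|h\|_\infty}$ of those of $W$.
By the Marchenko--Pastur theorem, $\mu_j(0)\le(4e^{\|h\|_\infty})^j$.
So the mean spectral law of $A_p$ converges to a compactly supported law $P_{\gamma,h}$.
By Lemma~\ref{lem:W}, $\log^2x$ is uniformly integrable, whence $F(h)\to\int\log^2x\,dP_{\gamma,h}$.
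This proves $\limsup r\le\rho(\gamma)$.

\emph{Reduction to step functions.}
Cut the indices into $q$ blocks, according to the value of $\lceil qi/p\rceil$.
Let $U$ be block diagonal, with independent Haar unitary blocks $U_j$ that are independent of $L$.
Obtain $L'$ from $L$ by conjugating the $j$th diagonal block by $U_j$, for each $j$, and leaving the other blocks unchanged.
The blocks below the diagonal have independent Gaussian entries, so $L'$ has the law of $U^HLU$.
Thus $V'=L'^HL'$ has the law of $U^HVU$, and its Fr\'echet mean $e^{-h'}$ is scalar on each block.
It follows that
\begin{equation}\label{eq:block}
F(h')^{1/2}=\min_A\big(\E\,d^2(V',A)\big)^{1/2}\le\sqrt r+\big(\E\,d^2(V,V')\big)^{1/2}.
\end{equation}

Compare each diagonal block of $L$ with $sI$, where $s^2=1-i_0/N$ and $i_0$ is the last index of the block.
Using $(L_{ii}-s)^2\le|L_{ii}^2-s^2|$, we get
\[
\eta=\E\|L-L'\|_2^2\le K(q^{-1}+p^{-1/2}).
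\]
Fix $t\le1/2$.
The expected fraction of singular values of $L'-L$ above $t^2$ is at most $\eta/t^4$.
By Lemma~\ref{lem:W}, that of singular values of $L^{-1}$ above $1/t$ is at most $4\sqrt t$.
By Weyl's inequalities, the expected fraction of singular values of $L'L^{-1}=I+(L'-L)L^{-1}$ outside $[1-t,1+t]$ is then at most $2(\eta/t^4+4\sqrt t)$.
The squares of these singular values are the eigenvalues of $V^{-1}V'$, and $\E\,d_4^4(V,V')\le16\,\E\|\log W\|_4^4\le K$.
Therefore
\[
\E\,d^2(V,V')\le16t^2+K\big(\eta/t^4+\sqrt t\,\big)^{1/2}.
\]

For fixed $q$, the functions $\sqrt F$ restricted to block-constant vectors are $1$-Lipschitz, are at least $\|h\|_2-K$, and converge pointwise.
So their minima converge, and $\liminf F(h')\ge\rho(\gamma)$.
In~\eqref{eq:block}, let $p\to\infty$, then $q\to\infty$, then $t\to0$.
This gives $\liminf r\ge\rho(\gamma)$.
\end{proof}

Proposition~\ref{prop:entropy} now gives $\rho(\gamma)\ge\gamma+\gamma^2/6$.
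The remaining claims of Theorem~\ref{thm:main}(iii) come from comparing $r$ with $v$.

\begin{proposition}[Cost of equivariance]
We have $v\to\rhoeq(\gamma)>\rho(\gamma)$.
As $\gamma\to0$, we have $\rhoeq(\gamma)=\gamma+\frac7{12}\gamma^2+O(\gamma^3)$ and $\rhoeq(\gamma)-\rho(\gamma)=\frac13\gamma^2+O(\gamma^{5/2})$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:W}, $v$ tends to the variance of $\log x$ under the Marchenko--Pastur law.
The moment of order $s>-1/2$ of this law is ${}_2F_1(1-s,-s;2;\gamma)$.
Let $H_k$ be the harmonic numbers, $a=(1-\gamma)/\gamma$ and $l=\log(1-\gamma)$.
Differentiating at $s=0$, the first two moments of $\log x$ are
\begin{gather*}
-\sum_{k\ge1}\frac{\gamma^k}{k(k+1)}=-1-al,\\
2\sum_{k\ge1}\frac{(H_k+H_{k-1})\gamma^k}{k(k+1)}=2+2\,\mathrm{Li}_2(\gamma)+2al-2al^2 .
\end{gather*}
This gives $\rhoeq$ and its expansion.

Let $g_i=\E[\log V]_{ii}-\E\langle\log V,I\rangle$.
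By (G1), $F(h)\ge\E\|\log V+h\|_2^2$, and minimizing over $h$ gives
\begin{equation}\label{eq:low}
r\ge v-\|g\|_2^2 .
\end{equation}
For $\xi\in\mathbb{R}^p$, let $f(s)=F(s\xi-\E\langle\log V,I\rangle I)$.
Then $f(0)=v$ and $f'(0)=2\langle g,\xi\rangle$.
By (G3) and $\phi(x-y)\le1+(x^2+y^2)/6$, we have $f''\le2\|\xi\|_2^2+\frac23\|\xi\|_\infty^2f$.
Since $\sqrt f\le\sqrt v+\|\xi\|_2$ on $[0,1]$,
\begin{equation}\label{eq:up}
r\le v+2\langle g,\xi\rangle+\|\xi\|_2^2+\tfrac13\|\xi\|_\infty^2\big(\sqrt v+\|\xi\|_2\big)^2 .
\end{equation}

Let $k=\lfloor p/2\rfloor$.
The trailing block of $V$ of size $p-k$ has determinant $\prod_{i>k}L_{ii}^2$.
Jensen's inequality in an eigenbasis of this block gives $\sum_{i>k}[\log V]_{ii}\le\sum_{i>k}\log L_{ii}^2$.
Moreover, $\tr\log V=\sum_i\log L_{ii}^2$, and $\psi(n_i)-\psi(n_j)\le-(i-j)/N$ for $i>j$.
Hence
\[
\frac1p\sum_{i>k}g_i\le\frac1{p^2}\sum_{i>k\ge j}\big(\psi(n_i)-\psi(n_j)\big)\le-\frac{k(p-k)}{2pN}\to-\frac\gamma8 .
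\]
Taking $\xi_i=t1_{i>k}$ in~\eqref{eq:up}, with a small fixed $t>0$, shows that $\rho(\gamma)<\rhoeq(\gamma)$.

Finally, let $b_i=(p+1-2i)/N$.
Then $\sum_ib_i=0$, $\|b\|_\infty\le c$ and $\|b\|_2^2=(p^2-1)/(3N^2)$.
Bartlett's theorem gives $\E V=I+b$ and $\Var V_{ij}=(1+b_{\max(i,j)})/N$.
So $\E[(V-I)^2]_{ii}=c+O(c^2)$, uniformly in $i$.
Expanding $\log V$ to second order and using Lemma~\ref{lem:W}, we get $\|g-b\|_2\le Kc^{3/2}$.
The same lemma gives $v\le Kc$.
Now~\eqref{eq:low}, and~\eqref{eq:up} with $\xi=-b$, yield
\[
\Big|\,v-r-\frac{p^2-1}{3N^2}\Big|\le Kc^{5/2}.
\]
Passing to the limit concludes the proof.
\end{proof}

\section{Numerical values}

Table~\ref{tab} evaluates the closed-form bounds for $T=1$; no simulation is involved.
The first two rows are the configurations used in~\cite{B20}.
The third corresponds to a $5\times5$ polarimetric patch.

\begin{table}[h]
\centering
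\begin{tabular}{cccc}
\toprule
$p$ & $n$ & $B_0$ & $B_1$\\
\midrule
10 & 20 & 0.595 & 0.641\\
10 & 50 & 0.298 & 0.310\\
3 & 25 & 0.440 & 0.501\\
\bottomrule
\end{tabular}
\caption{The ICRB $B_0$ and the improved bound $B_1$ for one image.}
\label{tab}
\end{table}

In large dimension, $\rhoeq(1/2)\approx0.723$ and $\rhoeq(1)\approx4.29$.
Every equivariant estimator thus stays at least $1.6$~dB above the ICRB when $\gamma=1/2$, and at least $6.3$~dB above it when $\gamma=1$.

\section{Conclusion}

The minimax risk of the CG model in Fisher distance is $(1+o(1))(r+\kappa)$ whenever $T(nT-p)\to\infty$.
To first order, it is the Gaussian minimax risk for $nT$ samples plus the texture risk for a known covariance.
When $p/(nT)$ has a positive limit, no estimator reaches the ICRB in the worst case.
In that regime, neither the MLE nor an equivariantly initialized recursion is asymptotically minimax.

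Three questions remain.
When $T(nT-p)$ stays bounded, we determine $R$ only up to a constant factor.
We have no closed form for $\rho$.
Lastly, our estimators process the data in batch, and a recursive estimator reaching $\rho(\gamma)$ would be useful for online change detection.

\end{document}
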